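\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\textit{#1}}}

\title{The sure-thing principle in social ranking:\\
Characterizations of causal-effect rules and of a refinement of plurality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suzuki, Aleandri and Moretti read social ranking as causal inference and turned
Mill's canons into axioms. We add the sure-thing principle, which excludes
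Simpson's paradox: a comparison of two individuals that holds both when a third is
present and when the third is absent must hold overall, and strictly so if it is
strict in either case. In our model the population varies, every coalition
(including the empty one) has an outcome, and individuals are weakly ordered. For
any set of outcomes, the neutral solutions satisfying the principle are exactly
those that rank individuals by a geometrically weighted sum of their causal
effects, taken in an ordered group. Under a robustness axiom, this sum is an
average causal effect in an experiment that includes the other individuals
independently with a common probability. No probability, linearity or anonymity of
coalitions is assumed. For coalitional rankings, exactly eight solutions satisfy
the principle, Mill's fifth canon, and indifference whenever each coalition ties
with its complement. Exactly one of them also satisfies the first canon. It is a
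lexicographic refinement of plurality, and its uniqueness for $n$ individuals
already follows from these four axioms on $n+11$ individuals.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \textit{social ranking solution} (SRS) orders individuals on the basis of a
ranking of their coalitions \cite{MO}. Suzuki, Aleandri and Moretti \cite{SAM}
observed that this is a search for causes, with coalitions as instances and
individuals as circumstances. They formalized four of Mill's canons \cite{Mill} and
showed that \textit{plurality} satisfies all four, unlike the \textit{lexicographic
excellence solution} (LES) \cite{BLM} and the \textit{ordinal Banzhaf index} (OBI)
\cite{KMO}. The canons, however, speak only when the evidence is unanimous.
Conflicting evidence is handled in \cite{SAM} by slide independence, an axiom that
already counts coalitions with equal weights. Moreover, plurality uses only the
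best class of the ranking. Two questions therefore remain. Can a qualitative
principle of causal reasoning determine how conflicting instances are weighed? And
which solution do the canons select when the whole ranking matters?

We answer both with Savage's \textit{sure-thing principle} \cite{Savage}, the usual
safeguard against Simpson's paradox \cite{Simpson,Blyth,Pearl}. Here it says that
if $x$ is ranked at least as high as $y$ both when a third individual $z$ is held
present and when $z$ is held absent, then $x$ is ranked at least as high as $y$
overall, and strictly higher if one of the two comparisons is strict. To state it,
we let the population vary and evaluate all coalitions, including the empty one.

Our first results hold for an arbitrary set of outcomes, so they cover ordinal,
cardinal and multi-criteria data. A neutral solution satisfies the principle if and
only if it is an \textit{effect rule} (Theorem~\ref{thm:effect}). Such a rule
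scores $x$ only through the pairs of instances that differ in $x$ alone, which are
the pairs of Mill's method of difference. It adds up their effects with weights
that are geometric in the size of the coalition. With a robustness axiom, the score
is an average causal effect, in the potential-outcome sense of \cite{Rubin}, in an
experiment that includes each other individual independently with a fixed
probability (Theorem~\ref{thm:ace}). Additivity and independent randomization are
thus consequences of the axioms.

We then return to the canons. We add one condition that is not Mill's: all
individuals are tied when each coalition performs exactly like its complement.
Exactly eight SRSs satisfy this condition, the sure-thing principle and the fifth
canon, and exactly one of them satisfies the first canon
(Theorem~\ref{thm:mill}). Neutrality is not needed. We call this SRS the
\textit{lexicographic Banzhaf solution}, and we are not aware of an earlier
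appearance of it. It compares vectors lexicographically, as LES does. The first
coordinate of these vectors gives plurality, and the sum of the coordinates gives
OBI. Its uniqueness on a given population needs the axioms for only eleven further
individuals (Theorem~\ref{thm:finite}).

The closest earlier work concerns \textit{consistency}, introduced for SRSs by
Suzuki and Horita \cite{SH}. Variants of it are used in \cite{SAM2} to characterize
LES, a sign version of LES, and plurality. Suzuki \cite{Suzuki} extends it to
several criteria, and illustrates it by splitting coalitions according to the
membership of one individual. Those axioms apply to rankings of arbitrary families
of coalitions. Ours uses only the splits defined by one individual, who then leaves
the population, and we describe all the neutral solutions that satisfy it. In the
cardinal theory, semivalues are derived under the assumption of linearity
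\cite{DNW}, and the Banzhaf value is known to be an average causal effect
\cite{LBKS}. Theorem~\ref{thm:ace} is a converse to the latter observation.

Three ideas in the proofs have precedents. The passage from a pooling axiom to
scores goes back to Smith \cite{Smith} and Young \cite{Young}, and scores in
ordered groups appear in Pivato \cite{Pivato}. Reading one array both by rows and
by columns is a known source of additivity; see Mongin and Pivato \cite{MP}. The
derivation of lexicographic orders from ordinal invariance is in the spirit of
d'Aspremont and Gevers \cite{AG}.

Section~\ref{sec:model} gives the model and the axioms. Section~\ref{sec:results}
contains the characterizations and their proofs, and Section~\ref{sec:conclusion}
discusses what remains open.

\section{Model}\label{sec:model}

\subsection{Basics}

A \textit{population} is a finite set $X\subset\mathbb N$ with $|X|\ge2$. We write
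$S+x$ for $S\cup\{x\}$. Let $K$ be a nonempty set of \textit{outcomes}. A
\textit{table} on $X$ is a map $v\colon 2^X\to K$. To \textit{add a dummy}
$z\notin X$ is to pass to the table $S\mapsto v(S\cap X)$ on $X+z$.

\begin{definition}
A \textit{solution} assigns to every table $v$, on every population $X$, a weak
order $R_v$ on $X$, with asymmetric part $P_v$ and symmetric part $I_v$. It is an
\textit{SRS} if $K=\Q$ and $R_v$ depends only on the coalitional ranking
$S\succsim T\iff v(S)\ge v(T)$.
\end{definition}

The \textit{verdict} $\sigma_v(x,y)$ is $1$, $0$ or $-1$ according as $xP_vy$,
$xI_vy$ or $yP_vx$. The set of best individuals for $R_v$ is $F(v)$. In \cite{SAM}
the population is fixed, only nonempty coalitions are ranked, and only $F$ is
specified. We need the larger model in order to hold an individual fixed.

For $K\subseteq\Q$, let $\Sigma_1\succ\dots\succ\Sigma_l$ be the equivalence
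classes of the ranking, and let $x_k$ be the number of coalitions in $\Sigma_k$
that contain $x$. For every $S\subseteq X$, put
\[
\delta_x(S):=\sgn\bigl(v(S\cup\{x\})-v(S\setminus\{x\})\bigr),\qquad
\beta_k(x):=\sum_{S\in\Sigma_k}\delta_x(S).
\]
Thus $\beta_k(x)$ is the net number of instances in $\Sigma_k$ for which the
presence of $x$ is better than its absence. We write
$\beta(x)=(\beta_1(x),\dots,\beta_l(x))$.

\begin{definition}
The following SRSs rank individuals by the indicated score, higher being better.
\begin{itemize}
\item \textit{Plurality}: $x_1$.
\item \textit{LES}: $(x_1,\dots,x_l)$, compared lexicographically.
\item \textit{OBI}: $s_x:=\sum_{S\subseteq X\setminus\{x\}}\delta_x(S)$.
\item The \textit{lexicographic Banzhaf solution} (LBS): $\beta(x)$, compared
lexicographically.
\item The \textit{dual LBS}: $(\beta_l(x),\dots,\beta_1(x))$, compared
lexicographically.
\end{itemize}
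\end{definition}

Grouping the coalitions into pairs $\{S,S+x\}$ gives
\begin{equation}\label{eq:beta}
\beta_1(x)=2x_1-|\Sigma_1|,\qquad \beta_1(x)+\dots+\beta_l(x)=2s_x .
\end{equation}
Hence LBS keeps every strict comparison made by plurality.

\begin{example}\label{ex:three}
Let $X=\{x,y,z\}$ and $\Sigma_1=\{\{x\}\}$. Let $\Sigma_2$ consist of the four
coalitions containing $y$, and $\Sigma_3$ of the remaining three. Then
$\beta(x)=(1,0,1)$, $\beta(y)=(-1,2,3)$ and $\beta(z)=(-1,0,-1)$. Plurality puts
$x$ first and ties $y$ with $z$. OBI gives the order $y,x,z$, and LBS gives
$x,y,z$.
\end{example}

An \textit{ordered group} is an abelian group with a translation-invariant linear
order. Such a group is torsion-free.

\begin{definition}
A solution is an \textit{effect rule} if there are an ordered group $M$, an
additive and strictly increasing map $\tau\colon M\to M$, and a map
$\psi\colon K^2\to M$ with $\psi(a,a)=0$ for all $a$, such that individuals are
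always ranked by
\[
B_v(x):=\sum_{S\subseteq X\setminus\{x\}}\tau^{|S|}\,\psi\bigl(v(S),v(S+x)\bigr).
\]
\end{definition}

Here $\psi(a,b)$ measures the effect of turning outcome $a$ into outcome $b$. OBI
is the effect rule with $M=\Z$, $\tau=\mathrm{id}$ and $\psi(a,b)=\sgn(b-a)$. Now
let $M$ be the free abelian group with basis $(e_a)_{a\in\Q}$, ordered by the sign
of the nonzero coefficient with the largest index, and let $\tau=\mathrm{id}$. Then
$\psi(a,b)=e_b-e_a$ gives LES, and
\[
\psi^{LB}(a,b):=\sgn(b-a)\,(e_a+e_b)
\]
gives LBS.

\subsection{Simpson's paradox}

Let $v$ be a table on $X$, and let $W\subseteq X$ with $|X\setminus W|\ge2$. For
$T\subseteq W$, the \textit{$W$-stratum at $T$} is the table $S\mapsto v(S\cup T)$
on $X\setminus W$. It is what an analyst sees when the circumstances in $W$ belong
to the fixed background, with those in $T$ present and the others absent.

\begin{example}\label{ex:simpson}
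Six firms discharge into a river, and damage occurs exactly for the coalitions
\[
\{1,3\},\ \{2,3,4,5\},\ \{2,3,4,6\},\ \{2,3,4,5,6\},\ \{1,4\},\ \{2,4,5\}.
\]
The split-plurality rule of \cite{SAM} divides one unit of blame equally among the
members of each such coalition. If firm $3$ is treated as background and is
operating, firms $1$ and $2$ receive $1$ and $11/12$. If it is treated as
background and is closed, they receive $1/2$ and $1/3$. In the whole table they
receive $1$ and $31/30$. Firm $1$ is blamed more whatever firm $3$ does, and yet it
is blamed less overall.
\end{example}

In observational data, such a reversal can be legitimate, because the circumstances
may depend on one another \cite[Ch.~6]{Pearl}. A table records every combination of
circumstances exactly once, so that explanation is not available. The reversal
comes from the rule.

\subsection{The axioms}

\begin{definition}
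A solution satisfies
\begin{itemize}
\item the \textit{Sure-Thing principle} (ST) if the following holds for every table
$v$ and all distinct $x,y,z$ in its population: if $xRy$ in both $\{z\}$-strata,
then $xR_vy$, and if moreover $xPy$ in one of them, then $xP_vy$;
\item \textit{Neutrality} (NT) if renaming the individuals by a bijection between
populations renames the weak order accordingly;
\item \textit{Robustness} (ROB) if, for all tables $v,u$ on the same $X$ with
$xP_vy$, there is a finite nonempty $W$ disjoint from $X$ such that $xP_hy$ for
every table $h$ on $X\cup W$ that has $u$ as one $W$-stratum and $v$ as all the
others;
\item \textit{Complement Indifference} (CI) if all individuals are tied whenever
$v(S)=v(X\setminus S)$ for all $S\subseteq X$.
\end{itemize}
\end{definition}

ROB says that one exceptional background among sufficiently many does not overturn
a strict verdict. CI concerns tables in which reversing the presence and absence of
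all circumstances never changes the outcome. It resembles disjoint equality in
approval voting \cite{Fishburn}. In such a table $x_k=|\Sigma_k|/2$ and
$\beta_k(x)=0$ for all $x$ and $k$, so the five SRSs above satisfy CI.

By induction, ST extends from $\{z\}$-strata to $W$-strata whenever $x,y\notin W$.
In particular, adding a dummy does not change a verdict. Also, if $x$ and $y$ are
tied in all $W$-strata except possibly one, then the overall verdict is the verdict
in that stratum.

The next axioms are the versions of Mill's first and fifth canons in \cite{SAM}.

\begin{definition}
Let $K\subseteq\Q$. A solution satisfies
\begin{itemize}
\item \textit{Top-Agreement} (TAG) if $F(v)=\bigcap\Sigma_1$ whenever this
intersection is a singleton;
\item \textit{Strong Top-Agreement} (STAG) if $F(v)=\bigcap\Sigma_1$ whenever it is
nonempty;
\item \textit{Concomitant Variation} (CV) if $x\in F(v)$ whenever $v(S+x)>v(S)$ for
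all $S\subseteq X\setminus\{x\}$.
\end{itemize}
\end{definition}

The top versions of the second and third canons in \cite{SAM} follow from TAG,
since their hypotheses imply $\bigcap\Sigma_1=\{x\}$.

\section{Results}\label{sec:results}

\subsection{On the additivity forced by the sure-thing principle}

Fix two distinct individuals $x,y$. In a table $v$ on $X\ni x,y$, a
\textit{position} is a set $S\subseteq X\setminus\{x,y\}$, and the \textit{cell} at
$S$ is
\[
\lambda_v(S):=\bigl(v(S),\,v(S+x),\,v(S+y),\,v(S+x+y)\bigr)\in K^4 .
\]
We identify cells with tables on $\{x,y\}$, write $\sigma_v$ for $\sigma_v(x,y)$,
and call $v$ a \textit{tie} if $\sigma_v=0$.

Fix an outcome $*\in K$, and call the cell $(*,*,*,*)$ \textit{blank}. Let
$v_1,\dots,v_r$ be tables on $X$, let $W$ be a finite set disjoint from $X$, and
let $T_1,\dots,T_r\subseteq W$ be distinct. To \textit{assemble} the $v_i$ at the
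$T_i$ is to form the table on $X\cup W$ whose $W$-stratum at $T_i$ is $v_i$ and
whose other $W$-strata are constantly $*$.

The \textit{mirror} $\lambda'$ of a cell $\lambda=(o,a,b,d)$ depends on which axiom
is in use:
\[
\lambda':=(o,b,a,d)\ \text{ under NT},\qquad \lambda':=(d,b,a,o)\ \text{ under CI}.
\]
A \textit{dipole} is a table with a cell $\lambda$ at a position $S$, the cell
$\lambda'$ at a position $T\ne S$, and blank cells elsewhere. Given ST, either axiom
yields two kinds of ties.
\begin{itemize}
\item[(T1)] A table in which every cell equals its own mirror is a tie.
\item[(T2)] A dipole with $|S|=|T|$ is a tie. Under CI, every dipole is a tie.
\end{itemize}
For (T1), each cell is a tie by the axiom, and ST applies. For (T2) under NT, the
dipole is fixed by a permutation that exchanges $x$ with $y$ and $S\setminus T$
with $T\setminus S$. Under CI, stratify by all individuals outside
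$\{x,y\}\cup(S\triangle T)$. The stratum at $S\cap T$ gives every coalition the
same outcome as its complement, and the other strata are constant.

\begin{lemma}\label{lem:add}
Let a solution satisfy ST and one of NT and CI, and fix $x\ne y$. There are an
ordered group $M$, an additive strictly increasing map $\tau\colon M\to M$, and a
map $\Psi\colon K^4\to M$ with $\Psi(\lambda')=-\Psi(\lambda)$, such that every
table $v$ whose population $X$ contains $x,y$ satisfies
\[
\sigma_v(x,y)=\sgn D_v(x,y),\qquad
D_v(x,y):=\sum_{S\subseteq X\setminus\{x,y\}}\tau^{|S|}\,\Psi(\lambda_v(S)).
\]
In the case of CI, $\tau$ is the identity.
\end{lemma}

\begin{proof}
Let $G$ be the abelian group generated by symbols $[\lambda]_k$, for
$\lambda\in K^4$ and $k\ge0$, subject to $[\lambda']_k=-[\lambda]_k$, and to
$[\lambda]_k=0$ when $\lambda=\lambda'$. It is free, with one generator for each
$k$ and each pair $\{\lambda,\lambda'\}$ of distinct cells. Define
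$\tau[\lambda]_k:=[\lambda]_{k+1}$ and $[v]:=\sum_S[\lambda_v(S)]_{|S|}$.

\step{Step 1: if $[u]=0$, then $u$ is a tie.}
Let $u$ be a table on $X$, and put $Z:=X\setminus\{x,y\}$. Since $[u]=0$, the
positions whose cells differ from their mirrors split into pairs $\{S_j,T_j\}$,
$j=1,\dots,m$, with $|S_j|=|T_j|$ and $\lambda_u(T_j)=\lambda_u(S_j)'$. Let $u_j$
be the dipole on $X$ with $\lambda_u(S_j)'$ at $S_j$ and $\lambda_u(T_j)'$ at
$T_j$. Take new individuals $W=\{w_0,\dots,w_m\}$, and assemble $u,u_1,\dots,u_m$
at $\{w_0\},\dots,\{w_m\}$. Call the result $h$.

All $W$-strata of $h$ other than $u$ are ties, so $\sigma_h=\sigma_u$. Now consider
the $Z$-stratum of $h$ at $S$. If $S\in\{S_j,T_j\}$, it is a dipole with positions
$\{w_0\}$ and $\{w_j\}$. Otherwise (T1) applies to it. So all $Z$-strata are ties,
and $\sigma_h=0$.

\step{Step 2: cancellation.}
Suppose that $\sum_i\tau^{k_i}[v_i]=0$ and that the verdicts $\sigma_{v_i}$ are all
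nonnegative or all nonpositive. We claim that they are all zero. Assembling a single
table at $\emptyset$ enlarges its population and changes neither its class in $G$
nor its verdict. So we may assume that the $v_i$ have the same population. Assemble
them at pairwise disjoint sets of sizes $k_i+1$. The resulting table has class $0$,
so it is a tie by Step 1. By ST, no $\sigma_{v_i}$ can be nonzero.

\step{Step 3: the order.}
Every $g\in G$ is a sum of symbols $[\lambda_i]_{k_i}$. Assembling the $\lambda_i$
at pairwise disjoint sets of sizes $k_i+1$ gives a table of class $\tau g$. Define
$s(g):=\sigma_v$, where $v$ is any table with $[v]=\tau^kg$ for some $k\ge0$. To
see that this is well defined, fix $u$ with $[u]=-\tau g$. Then
$\tau[v]+\tau^k[u]=0$, and Step 2 forces $\sigma_v=-\sigma_u$. It also follows that
$s(-g)=-s(g)$ and $s(\tau g)=s(g)$.

Let $s(g_1),s(g_2)\ge0$. Step 2, applied to tables for $g_1$, $g_2$ and $-g_1-g_2$,
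gives $s(g_1+g_2)\ge0$, with strict inequality if $s(g_1)$ or $s(g_2)$ is positive.
Hence $G_0:=s^{-1}(0)$ is a subgroup, $s$ makes $M:=G/G_0$ an ordered group, and
$\tau$ induces a strictly increasing map on $M$. Let $\Psi(\lambda)$ be the image
of $[\lambda]_0$. Then $D_v(x,y)$ is the image of $[v]$, which proves the formula.

Under CI, a dipole with positions of sizes $k$ and $k+1$ is a tie. So
$[\lambda]_k-[\lambda]_{k+1}\in G_0$, and $\tau$ is the identity on $M$.
\end{proof}

\subsection{Characterization of effect rules}

Lemma~\ref{lem:add} did not use the transitivity of $R_v$. Transitivity now splits
the contribution of a cell into effects of $x$ and effects of $y$.

\begin{theorem}\label{thm:effect}
For any set of outcomes $K$, a solution satisfies NT and ST if and only if it is an
effect rule.
\end{theorem}

\begin{proof}
\emph{The `if' part.} NT is clear. Let $v^0$ and $v^1$ be the $\{z\}$-strata of $v$
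at $\emptyset$ and at $\{z\}$. Then $B_v(x)=B_{v^0}(x)+\tau B_{v^1}(x)$ for every
$x\ne z$, which gives ST.

\medskip\noindent
\emph{The `only if' part.} By NT, the triple $(M,\tau,\Psi)$ that
Lemma~\ref{lem:add} gives for one ordered pair works for all ordered pairs, and
$D_v(y,x)=-D_v(x,y)$. We first show that every table $u$ on three individuals
$x,y,z$ satisfies
\begin{equation}\label{eq:cycle}
D_u(x,y)+D_u(y,z)+D_u(z,x)=0 .
\end{equation}
Let $\rho$ be the cycle $x\to y\to z\to x$. Assemble the tables
$S\mapsto u(\rho^{-i}S)$, $i=0,1,2$, at singletons $\{w_i\}$. The result $h$ is
fixed by the permutation that acts as $\rho$ on $x,y,z$ and as
$w_0\to w_1\to w_2\to w_0$. By NT, $\sigma_h(x,y)=\sigma_h(y,z)=\sigma_h(z,x)$, and
by transitivity these verdicts are zero. Since $D_h(x,y)$ is $\tau$ applied to the
left side of \eqref{eq:cycle}, the identity follows.

Put $\psi(a,b):=\Psi(a,b,a,b)$. Then $\psi(a,a)=0$, because a constant cell is its
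own mirror. Add a dummy $z$ to the cell $(o,a,b,d)$ and apply \eqref{eq:cycle} in
the form $D_u(x,y)=D_u(x,z)-D_u(y,z)$. This gives
\[
(1+\tau)\Psi(o,a,b,d)=\psi(o,a)+\tau\psi(b,d)-\psi(o,b)-\tau\psi(a,d).
\]
Apply $\tau^{|S|}$ to this identity for the cell $\lambda_v(S)$, and sum over all
positions $S$. We obtain $(1+\tau)D_v(x,y)=B_v(x)-B_v(y)$. The map $1+\tau$
preserves signs, so the solution ranks by $B_v$.
\end{proof}

The next lemma shows that the signs of all integer combinations of effects can be
read from the solution.

\begin{lemma}\label{lem:test}
Fix $x\ne y$ and finitely many integers $n_i$, integers $k_i\ge0$ and outcomes
$a_i,b_i$. There is a table $v$ such that, for every effect rule and every map
$\varphi\colon K\to K$,
\[
B_{\varphi\circ v}(x)-B_{\varphi\circ v}(y)
=\tau(1+\tau)\sum_i n_i\,\tau^{k_i}\psi\bigl(\varphi(a_i),\varphi(b_i)\bigr).
\]
\end{lemma}

\begin{proof}
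The cells $(a,b,a,b)$ and $(a,a,b,b)$ have score differences $(1+\tau)\psi(a,b)$
and $-(1+\tau)\psi(a,b)$. For each $i$, take $|n_i|$ copies of the appropriate
cell. Assemble all of them at pairwise disjoint sets, using sets of size $k_i+1$
for the index $i$. Constant strata contribute nothing.
\end{proof}

\begin{theorem}\label{thm:ace}
For any $K$, a solution satisfies NT, ST and ROB if and only if there are
$p\in(0,1)$ and $\psi\colon K^2\to\mathbb R$, with $\psi(a,a)=0$ for all $a$, such
that individuals are ranked by
\begin{equation}\label{eq:ace}
\mathbb E\,\psi\bigl(v(\mathbf S),v(\mathbf S+x)\bigr),
\end{equation}
where $\mathbf S$ contains each member of $X\setminus\{x\}$ independently with
probability $p$. Unless the solution always ties everybody, $p$ is unique and
$\psi$ is unique up to a positive factor.
\end{theorem}

\begin{proof}
\emph{The `if' part.} This is the effect rule with $M=\mathbb R$ in which $\tau$ is
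multiplication by $t=p/(1-p)$. ROB holds because the exceptional stratum has
probability at most $\max(p,1-p)^{|W|}$.

\medskip\noindent
\emph{The `only if' part.} Apply Theorem~\ref{thm:effect}, and replace $M$ by the
subgroup generated by the elements $\tau^k\psi(a,b)$. We may assume $M\ne\{0\}$.
Let $g,g'\in M$ be positive. Lemma~\ref{lem:test} gives tables $v,u$ with score
differences $\tau(1+\tau)g$ and $-\tau(1+\tau)g'$. After assembling each of them at
$\emptyset$, we may assume that they have the same population. ROB then gives
$m=|W|\ge1$ such that
\begin{equation}\label{eq:rob}
(1+\tau)^mg>\tau^j(g+g')\qquad(0\le j\le m),
\end{equation}
where $j$ is the size of the set at which the exceptional stratum is placed.

Suppose that $\tau g>Cg$ for all integers $C$. Then, for every $m\ge1$,
\[
(1+\tau)^mg\le\tau^mg+2^m\tau^{m-1}g<2\tau^mg,
\]
which contradicts \eqref{eq:rob} with $g'=g$ and $j=m$. So $\tau g\le Cg$ for some
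$C$. For arbitrary $g'>0$, \eqref{eq:rob} with $j=0$ now gives $g'<(1+C)^mg$. Thus
$M$ is Archimedean. By H\"older's theorem \cite{Fuchs}, an Archimedean ordered
group is isomorphic to an ordered subgroup of $\mathbb R$. Since $\tau$ preserves
the sign of every integer combination of two elements, it preserves their ratio. So
$\tau$ is multiplication by some $t>0$, and we take $p=t/(1+t)$.

Finally, let $(t,\psi)$ and $(\tilde t,\tilde\psi)$ represent the same solution,
with $\psi\ne0$. By Lemma~\ref{lem:test}, corresponding integer combinations of the
numbers $t^k\psi(a,b)$ and of the numbers $\tilde t^{\,k}\tilde\psi(a,b)$ have the
same sign. The two families are therefore positively proportional, which gives
uniqueness.
\end{proof}

Theorem~\ref{thm:ace} applies to the multi-criteria setting proposed at the end of
\cite{SAM}.

\begin{corollary}
Let $K=\Q^r$, and consider solutions that depend only on the $r$ coalitional
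rankings given by the coordinates. Those satisfying NT, ST and ROB are exactly the
rules \eqref{eq:ace} in which $\psi(a,b)$ depends only on the vector
$(\sgn(b_i-a_i))_{i\le r}$. In particular, the SRSs satisfying these axioms are
those that rank by
\[
\alpha\Pr(\mathbf S+x\succ\mathbf S)+\gamma\Pr(\mathbf S\succ\mathbf S+x)
\]
for some $p\in(0,1)$ and $\alpha,\gamma\in\mathbb R$.
\end{corollary}

\begin{proof}
These rules depend only on the rankings. Conversely, assume $\psi\ne0$, and let
$\varphi$ act on each coordinate by an increasing bijection of $\Q$. By uniqueness,
$\psi(\varphi(\cdot),\varphi(\cdot))=c_\varphi\psi$ for some $c_\varphi>0$. Suppose
that $\psi(a,b)\ne0$ and that $(\tilde a,\tilde b)$ has the same sign vector as
$(a,b)$. Choose $\varphi$ sending $(a,b)$ to $(\tilde a,\tilde b)$ and equal, in
each coordinate, to the identity outside a bounded interval. A distant translate of
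$(a,b)$ is fixed by $\varphi$, and $\psi$ is nonzero there because translations are
increasing bijections. Hence $c_\varphi=1$, and
$\psi(\tilde a,\tilde b)=\psi(a,b)$.
\end{proof}

In many applications, adding a member never lowers the outcome. Restricting the
axioms to such tables does not create new solutions.

\begin{proposition}\label{prop:mono}
Let $K$ be linearly ordered, and consider solutions defined only on monotonic
tables, that is, those with $v(S)\le v(T)$ whenever $S\subseteq T$.
\begin{itemize}
\item[(i)] Theorem~\ref{thm:effect} holds, with $\psi(a,b)$ defined for $a\le b$.
\item[(ii)] Let $K=\{0,1\}$, and let the solution satisfy NT and ST and rank $x$
above $y$ in the cell $(0,1,0,1)$. Let $q_k(x)$ be the number of coalitions $S$ of
size $k$ with $v(S)<v(S+x)$. Then either the solution compares the vectors
$(q_k(x))_k$ lexicographically, from the smallest or from the largest $k$, or there
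is $t\in(0,\infty)$ such that $\sum_kt^kq_k(x)>\sum_kt^kq_k(y)$ always implies
$xP_vy$. In the latter case it refines the ranking by a binomial semivalue.
\end{itemize}
\end{proposition}

\begin{proof}
(i) In the proofs of Lemma~\ref{lem:add} (under NT) and Theorem~\ref{thm:effect},
tables are assembled only at sets $T_i$ none of which contains another. This
includes dipoles, viewed as two cells assembled at $S$ and $T$. Instead of $*$, use
the least outcome of the assembled tables at the proper subsets of the $T_i$, and
their greatest outcome at all remaining sets. The assembled table is then
monotonic. The added cells are constant, so they are ties and have class $0$. A
dipole is still fixed by the permutation used for (T2). In Step 1, the $Z$-stratum
at $S_j$ or $T_j$ is fixed by the permutation $(x\,y)(w_0\,w_j)$, so it is still a
tie. Mirrors, strata and added dummies preserve monotonicity. The rest of both
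proofs is unchanged.

(ii) Here $g:=\psi(0,1)>0$ and $B_v(x)=\sum_kq_k(x)\tau^kg$. Work in $M\otimes\Q$,
and put $t:=\sup\{r\in\Q: rg\le\tau g\}\in[0,\infty]$. If $t=0$, each $\tau^kg$
exceeds all multiples of $\tau^{k+1}g$. If $t=\infty$, the reverse holds. These are
the lexicographic cases. Otherwise $r_1^kg\le\tau^kg\le r_2^kg$ for all rationals
$0<r_1<t<r_2$. Taking $r_1,r_2$ close to $t$ shows that $\sum n_kt^k>0$ implies
$\sum n_k\tau^kg>0$.
\end{proof}

\subsection{Characterization of the lexicographic Banzhaf solution}

From now on we assume CI in place of NT, and we use the corresponding mirror. A map
$\psi$ is \textit{antisymmetric} if $\psi(b,a)=-\psi(a,b)$ for all $a,b$. An
individual $x$ is \textit{balanced} in $v$ if every pair $(a,b)$ occurs as often as
$(b,a)$ among the pairs $(v(S),v(S+x))$ with $x\notin S$.

\begin{lemma}\label{lem:ci}
Let a solution satisfy ST and CI, and fix $x\ne y$. There are an ordered group $M$
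and antisymmetric maps $\psi_x,\psi_y\colon K^2\to M$ such that
$\sigma_v(x,y)=\sgn\sum_S\langle\lambda_v(S)\rangle$ for every table $v$ whose
population contains $x,y$, where
\begin{equation}\label{eq:bracket}
\langle o,a,b,d\rangle:=\psi_x(o,a)+\psi_x(b,d)-\psi_y(o,b)-\psi_y(a,d).
\end{equation}
\end{lemma}

\begin{proof}
First, a table in which both $x$ and $y$ are balanced is a tie. Indeed, add a dummy
$z$. The cells for the pair $(x,z)$ have the form $(a,b,a,b)$, with mirror
$(b,a,b,a)$. So Lemma~\ref{lem:add} for that pair gives $xIz$. Likewise $yIz$, and
transitivity gives $xIy$.

Take $\Psi$ from Lemma~\ref{lem:add} for the pair $(x,y)$. The maps
$\psi_x(a,b):=\Psi(a,b,a,b)$ and $\psi_y(a,b):=-\Psi(a,a,b,b)$ are antisymmetric.
Given $\lambda=(o,a,b,d)$, assemble the six cells
\[
\lambda,\quad\lambda,\quad(a,o,a,o),\quad(d,b,d,b),\quad(b,b,o,o),\quad(d,d,a,a).
\]
Both $x$ and $y$ are balanced in the result, so the six values of $\Psi$ add up to
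$0$. This says that $2\Psi(\lambda)=\langle\lambda\rangle$.
\end{proof}

For a phenomenon that either occurs or does not, this already yields plurality,
without slide independence or downward monotonicity. With more outcomes, the ties
required by STAG conflict with ST.

\begin{proposition}\label{prop:plur}
\begin{itemize}
\item[(i)] For $K=\{0,1\}$, a solution satisfies ST, CI and STAG if and only if it
is plurality.
\item[(ii)] No SRS satisfies both ST and STAG.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $K=\{0,1\}$ we have $s_x=2x_1-|\Sigma_1|$. So plurality is an effect rule
on this domain, and it satisfies the three axioms. Conversely, by
Lemma~\ref{lem:ci} the verdict is the sign of $s_x\psi_x(0,1)-s_y\psi_y(0,1)$. STAG
at $(0,0,0,1)$ gives $\psi_x(0,1)=\psi_y(0,1)$, and STAG at $(0,1,0,1)$ shows that
this element is positive.

(ii) Take the table on $\{x,y,z\}$ with the cell $(0,1,0,1)$ at $\emptyset$ and the
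cell $(0,0,0,2)$ at $\{z\}$. STAG gives $xPy$ in the first stratum, $xIy$ in the
second, and $xIy$ overall. This contradicts ST.
\end{proof}

We therefore use the first canon in its original form, TAG.

\begin{theorem}\label{thm:mill}
An SRS satisfies ST, CI and CV if and only if it is one of the following eight
distinct SRSs:
\begin{itemize}
\item[(a)] the SRS that always ties everybody;
\item[(b)] OBI;
\item[(c)] LBS or the dual LBS;
\item[(d)] OBI with ties broken by LBS, by the dual LBS, or by the reverse of one
of these two.
\end{itemize}
An SRS satisfies ST, CI, CV and TAG if and only if it is LBS.
\end{theorem}

\begin{proof}
\emph{The `if' part.} Each of the eight SRSs is an effect rule with
$\tau=\mathrm{id}$ and $\psi=\psi^{LB}$, for a suitable order on the free abelian
group with basis $(e_a)$ or on a quotient of it. So ST holds. Under the hypothesis
of CI all vectors $\beta(x)$ vanish. Under the hypothesis of CV we have
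$\beta_k(x)=|\Sigma_k|\ge\beta_k(y)$ for all $k$ and $y$, and each of the eight
SRSs then gives $xRy$. LBS satisfies TAG by \eqref{eq:beta}.

\medskip\noindent
\emph{The `only if' part.} Fix $x\ne y$, and take $M,\psi_x,\psi_y$ from
Lemma~\ref{lem:ci}.

\step{Step 1: reduction to the vectors $\beta$.}
Call a cell $(o,a,b,d)$ \textit{increasing} if $o<a<d$ and $o<b<d$. By CV, such a
cell is a tie, so its bracket \eqref{eq:bracket} is $0$. Put
$\chi:=\psi_x-\psi_y$. For $c_1<\dots<c_5$, write
\[
J_{ijk}:=\langle c_i,c_j,c_j,c_k\rangle=\chi(c_i,c_j)+\chi(c_j,c_k).
\]
Then
\begin{equation}\label{eq:id1}
2\chi(c_1,c_2)=J_{123}-J_{234}+J_{345}-J_{245}+J_{124}.
\end{equation}
The right side vanishes, so $\psi_x=\psi_y$.

Put $Q(o,a,b,d):=\psi_x(o,a)+\psi_x(b,d)-\psi_x(o,b)-\psi_x(a,d)$, which now
vanishes on increasing cells. For $o_1<o_2<c$, put
\[
f(c):=\psi_x(o_1,c)+\psi_x(o_2,c)-\psi_x(o_1,o_2).
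\]
For $o_1<o_2<a<b<d$, expanding both sides gives
\begin{equation}\label{eq:id2}
2\psi_x(a,b)-f(a)-f(b)=2Q(o_1,o_2,a,b)+Q(o_1,a,b,d)-Q(o_2,a,b,d).
\end{equation}
Hence $2\psi_x(a,b)=f(a)+f(b)$. It follows that
$f(a)=\psi_x(a,b)+\psi_x(a,c)-\psi_x(b,c)$ for $a<b<c$, so $f$ does not depend on
the choice of $o_1,o_2$. Thus $f$ is defined on all of $\Q$, and
$2\psi_x(a,b)=\sgn(b-a)(f(a)+f(b))$ for all $a,b$. If $v$ takes the values
$c_1>\dots>c_l$, we obtain
\begin{equation}\label{eq:f}
\sigma_v(x,y)=\sgn\sum_{k=1}^l n_kf(c_k),\qquad n_k:=\beta_k(x)-\beta_k(y).
\end{equation}

\step{Step 2: the eight comparisons.}
On the pair $x,y$ the SRS now agrees with an effect rule, so Lemma~\ref{lem:test}
applies. Take $\varphi$ there to be an increasing bijection of $\Q$, which does not
change the coalitional ranking. It follows that, for \emph{any} integers $n_k$ and
any $c_1>\dots>c_l$, the sign of $\sum n_kf(c_k)$ depends only on
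$(n_1,\dots,n_l)$.

In particular, $f$ has a constant sign, and it is constant or strictly monotonic.
CV at $(0,1,0,1)$ gives $f\ge0$. If $f=0$, then \eqref{eq:f} is the comparison (a).
If $f$ is a positive constant, it is (b). Otherwise $f$ is positive and strictly
monotonic. For $a\ne b$, let $H$ and $L$ be the larger and the smaller of $f(a)$
and $f(b)$. The sign of $H-2L$ does not depend on $a,b$, so there are two cases.

Case 1: $H\ge2L$ always. Cutting the interval between $a$ and $b$ into $N$ pieces
gives $H\ge2^NL$ for every $N$. So the sign in \eqref{eq:f} is that of the first
nonzero $n_k$ if $f$ increases, and that of the last one if $f$ decreases. This is
(c).

Case 2: $H<2L$ always. Put $\Delta(a,b):=|f(b)-f(a)|$, which is additive over
adjacent intervals. The sign of $\Delta(b,c)-\Delta(a,b)$ is the same for all
$a<b<c$. It is not zero, because $\Delta(b,c)$ increases strictly with $c$.

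Suppose that this sign is positive. Cut $[b,c]$ into $N\ge2$ pieces. Each piece
$[b',c']$ satisfies $\Delta(b',c')>\Delta(a,b')\ge\Delta(a,b)$. Hence, for every
$N$ and every outcome $d$,
\[
N\Delta(a,b)<\Delta(b,c)<f(b)<2f(d).
\]
With $N_k:=n_1+\dots+n_k$, summation by parts gives
\[
\sum_kn_kf(c_k)=N_lf(c_l)+\sum_{k<l}N_k\bigl(f(c_k)-f(c_{k+1})\bigr).
\]
If $N_l\ne0$, the first term determines the sign, and by \eqref{eq:beta} the verdict
is that of OBI. If $N_l=0$, the sign is determined by the term with the first
nonzero $N_k$, and this $N_k$ equals the first nonzero $n_k$. So ties of OBI are
broken by LBS if $f$ increases, and by its reverse if $f$ decreases.

If the sign of $\Delta(b,c)-\Delta(a,b)$ is negative, we cut $[a,b]$ instead and
obtain $N\Delta(b,c)<\Delta(a,b)<2f(d)$. Again OBI decides when $N_l\ne0$. When
$N_l=0$, the term with the last nonzero $N_k$ decides, and this $N_k$ is the
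negative of the last nonzero $n_k$. This gives the other two comparisons in (d).

\step{Step 3: all pairs use the same comparison.}
We have shown that $\sigma_v(x,y)=\kappa_{xy}(\beta(x)-\beta(y))$, where
$\kappa_{xy}$ is one of eight sign functions on integer vectors. Each of them is
odd, and is unchanged by positive scaling and by inserting zero coordinates.

Fix an integer vector $n$ and distinct $x,y,z$. For the pair $(x,z)$, the cell
$(a,b,b,b)$ contributes $\psi^{LB}(a,b)$ to the LBS scores of both $x$ and $z$. For
$o<c<d$ we have
\[
\psi^{LB}(o,c)+\psi^{LB}(c,d)+\psi^{LB}(d,o)=2e_c,
\]
and reversing the three pairs gives $-2e_c$. So we can assemble such cells, and
then add $y$ as a dummy, to obtain a table with $\beta(y)=0$ and
$\beta(x)=\beta(z)=4n$, up to inserted zeros. In this table $xIz$, so transitivity
gives $\kappa_{xy}(n)=\kappa_{zy}(n)$. Also $\kappa_{xy}(n)=\kappa_{yx}(n)$, since
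$\sigma(y,x)=-\sigma(x,y)$. Hence all the $\kappa_{xy}$ coincide.

The same tables show that the eight SRSs are distinct, because the vectors
$(1,-2)$, $(-2,1)$, $(1,-2,1)$ and $(1,-1)$ separate the eight sign functions.

\step{Step 4: the first canon.}
In Example~\ref{ex:three}, TAG requires $xPy$. The SRS (a) ties $x$ and $y$, while
OBI, the dual LBS and the four SRSs in (d) give $yPx$. Only LBS remains.
\end{proof}

\begin{proposition}
The axioms ST, CI, CV and TAG are logically independent.
\end{proposition}

\begin{proof}
\step{On ST.} Plurality satisfies CI, and it satisfies CV and STAG, hence TAG, as
in \cite{SAM}. It violates ST by Proposition~\ref{prop:plur}(ii).

\step{On CV.} LES is an effect rule that satisfies CI and refines plurality. So it
satisfies ST, CI and TAG. It violates CV at the cell $(0,2,1,3)$.

\step{On TAG.} By Theorem~\ref{thm:mill}, OBI satisfies the other three axioms and
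violates TAG.

\step{On CI.} Modify LBS by replacing $\beta_k(x)$ with
$\sum_{S\in\Sigma_k}2^{|S|}\delta_x(S)$. This is the effect rule with $\tau=2$ and
$\psi(a,b)=\sgn(b-a)(e_a+2e_b)$, so ST holds. Under the hypothesis of CV, $x$ has
the largest possible value in every coordinate. If $\bigcap\Sigma_1=\{x\}$, only
$x$ has the largest possible value in the first coordinate, so TAG holds. On
$\{x,y,z\}$, let $v(S)=1$ if $S$ contains exactly one of $x$ and $z$, and $v(S)=0$
otherwise. Then $x$ scores $(0,-9)$ and $y$ scores $(0,0)$, contrary to CI.
\end{proof}

\subsection{On a finite set of individuals}

The proof of Lemma~\ref{lem:add} introduces an unbounded number of new individuals.
The uniqueness of LBS does not depend on this.

\begin{theorem}\label{thm:finite}
Let $U$ be a finite set of individuals. Suppose that an SRS is defined only on the
populations contained in $U$, and satisfies ST, CI, CV and TAG there. Then it
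coincides with LBS on every population with at most $|U|-11$ members.
\end{theorem}

\begin{proof}
Fix a table $v$ on $X$, where $|X|=n\le|U|-11$, and distinct $x,y\in X$. Let
$m:=2^{n-2}$ be the number of cells of $v$. Choose outcomes $*<o_1<o_2$ below all
values of $v$. The ties (T1) and (T2) remain available, since their proofs add no
individuals.

\step{Step 1: pooling with two spare individuals.}
Consider tables on one population with at most $n+9$ members, and cells taken with
respect to any fixed pair. Suppose that two or three such tables have, at each
position, either no nonblank cell or exactly two, which mirror each other. Assemble
them at distinct subsets of a set of two unused individuals. The stratum at each
original position is blank or a dipole, so the result is a tie. By ST, if the
verdicts of the given tables are all nonnegative or all nonpositive, then they are
all zero.

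Let $u'$ be obtained from $u$ by mirroring every cell. We use the observation in
three ways.
\begin{itemize}
\item[(i)] Applied to $u,u'$, it gives $\sigma_{u'}=-\sigma_u$.
\item[(ii)] Let the nonblank cells of $u_1$ and $u_2$ occupy different positions,
and let $u$ be their superposition. Apply the observation to $u_1,u_2,u'$. If
$\sigma_{u_2}\in\{0,\sigma_{u_1}\}$, then $\sigma_u=\sigma_{u_1}$. If $\sigma_u=0$,
then $\sigma_{u_1}=-\sigma_{u_2}$.
\item[(iii)] Let $w$ arise from $u$ by moving a nonblank cell $\lambda$ from $S$ to
a blank position $T$. Apply the observation to $u$, $w'$ and the dipole with
$\lambda'$ at $S$ and $\lambda$ at $T$. This gives $\sigma_u=\sigma_w$.
\end{itemize}

\step{Step 2: multisets of cells.}
Add eight individuals to $X$, so that the pair $(x,y)$ has $256m$ positions. Let
$A$ be a multiset of fewer than $256m$ nonblank cells. Any two placements of $A$
are connected by moves as in (iii), so $A$ has a well-defined verdict $\sigma(A)$.
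By ST, the multiset $A_v$ of cells of $v$ has verdict $\sigma_v$. A single
increasing cell is a tie by CV and ST, and so is its mirror by (i).

If $x$ and $y$ are both balanced in $A$, then $\sigma(A)=0$. To see this, add a
dummy $z$, which makes $n+9$ individuals. For the pair $(x,z)$, the table is a
superposition of dipoles and single constant cells, so $xIz$ by (ii). Likewise
$yIz$, and hence $xIy$.

\step{Step 3: reduction to a standard multiset.}
Now read $\psi_x(a,b)$ and $\psi_y(a,b)$, for $a<b$, as the generators of a free
abelian group, and extend them antisymmetrically. Then \eqref{eq:id1} and
\eqref{eq:id2} are identities in this group, with $f$ defined from the chosen
$o_1,o_2$. The brackets of the cells of a multiset add up to $0$ exactly when both
$x$ and $y$ are balanced in it.

Say that an element has \textit{cost} at most $r$ if it is a sum of at most $r$
brackets of increasing cells or of their mirrors. Note that
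$\langle\lambda'\rangle=-\langle\lambda\rangle$. By \eqref{eq:id1}, $2\chi(a,b)$
has cost at most $5$. Therefore $2\langle\lambda\rangle-2Q(\lambda)$ has cost at
most $10$ for every cell $\lambda$, and $2Q(\lambda)$ has cost at most $12$ if
$\lambda$ is increasing. By \eqref{eq:id2}, $4\psi_x(a,b)-2f(a)-2f(b)$ has cost at
most $48$ whenever $o_2<a<b$. Each $Q(\lambda)$ has four terms. Summing over the
cells of $v$, with $c_k$ and $n_k$ as in \eqref{eq:f}, we find that
\begin{equation}\label{eq:cost}
4\sum_{\lambda\in A_v}\langle\lambda\rangle-2\sum_kn_kf(c_k)
\quad\text{has cost at most }(20+4\cdot48)m=212m .
\end{equation}

The brackets of the three cells
\[
(o_1,c,o_1,c),\qquad(o_2,c,o_2,c),\qquad(o_2,o_1,o_2,o_1)
\]
add up to $2f(c)$. Let $A^\circ$ contain, for each $k$, $|n_k|$ copies of this
triple with $c=c_k$, mirrored if $n_k<0$. Since $\sum_k|n_k|\le2\cdot2^n=8m$, it
has at most $24m$ cells.

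Take four copies of $A_v$ together with the mirror of $A^\circ$. By
\eqref{eq:cost}, adding at most $212m$ increasing cells and mirrors of increasing
cells makes both $x$ and $y$ balanced. The resulting multiset has at most
$240m<256m$ cells, so it is a tie by Step 2. By (i) and (ii),
$\sigma_v=\sigma(A^\circ)$.

\step{Step 4: the first canon.}
If all $n_k$ vanish, then $A^\circ$ is empty and $\sigma_v=0$. Otherwise let $n_j$
be the first nonzero one. Suppose $n_j>0$, and place $A^\circ$ with the cell
$(o_1,c_j,o_1,c_j)$ at the position $\emptyset$. Every best coalition then contains
$x$, and $\{x\}$ is one of them. So TAG gives $\sigma(A^\circ)=1$. If $n_j<0$, the
same argument applies to the mirror of $A^\circ$, and (i) gives
$\sigma(A^\circ)=-1$. In every case $\sigma_v$ is the verdict of LBS.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The link between social ranking and causal inference proposed in \cite{SAM} extends
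to a representation theorem. Under neutrality and robustness, the solutions that
satisfy the sure-thing principle are precisely the rankings by an average causal
effect under independent randomization with a common probability. Under the
sure-thing principle and complement indifference, Mill's first and fifth canons
leave a single SRS. It agrees with every strict comparison of plurality, and it
resolves the remaining ones by applying the method of difference to the lower
classes in turn.

Three points remain open. First, we have used the strict clause of ST throughout.
Plurality satisfies the weaker principle that requires a strict verdict only when
both strata are strict, and we have not classified the solutions of that weaker
principle. Second, CV makes LBS tie all individuals whenever adding any member
always improves a coalition. Applications in which this is common would need a
different reading of the fifth canon, and Theorem~\ref{thm:effect} describes the
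neutral solutions then available under ST. Third, we have not formalized Mill's
fourth canon.

\end{document}
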